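# Thresholding Bandit with Sharp Instance-Optimal Aggregate Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the thresholding bandit problem with $K$ arms and $T$ pulls, where the loss is the expected number of misclassified arms. Existing instance-optimality guarantees multiply the budget by a constant. We remove this constant. Let $\mathrm{OPT}(T)$ be the regret of the best fully adaptive algorithm that is told the multiset of gaps. We give one parameter-free algorithm whose regret is at most $(1+\varepsilon)\,\mathrm{OPT}(T/(1+\varepsilon))+\tilde O(\varepsilon^{-2})$ on every instance, for all $\varepsilon\in(0,1]$ at once. When the gaps keep the means away from $0$ and $1$, its regret is at most $\mathrm{OPT}(T)+\tilde O(\mathrm{OPT}(T)^{2/3}+1)$, with no extra budget. A lower bound shows that the exponents $2$ and $2/3$ cannot be improved.

## 1 Introduction

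In a fixed-budget bandit problem, a learner distributes $T$ pulls among $K$ arms and then answers a question about their means. The *Thresholding Bandit Problem* (TBP) asks which means lie above a threshold $\theta$. Tao, Blanco, Peng and Zhou [1] proposed to score the answer by its *aggregate regret*, the expected number of misclassified arms. In crowd labeling, where an arm is an item and a pull is a paid vote, this is the number of wrong labels.

One would like a single algorithm that does as well on each instance as an algorithm designed for that instance. So far, this has been achieved only after multiplying the budget by a constant. Such a constant matters, because regret can decay exponentially in $T/K$. It can make the difference between a few errors and a power of $K$.

**Related Work.** Locatelli et al. [2] introduced the APT algorithm for the probability of making any error. For aggregate regret, the LSA algorithm of [1] is instance-optimal up to constant factors in both regret and budget. The budget factor in the arXiv version is $128160$, and the optimal constant is left open. Ouhamma et al. [3] came within a factor $4$ of the exponent in the Hoeffding bound for a non-adaptive oracle, which is a further factor $4$ from their lower bound. They also observed that adaptive algorithms can beat that oracle, and called for general guarantees of this kind. For error exponents with fixed $K$, several identification tasks admit no uniformly optimal algorithm [4, 5].

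With a known prior, budget allocation is a Bayesian control problem [6]. The Lagrangian relaxation that we use is standard there [7, 8]. Competing with an oracle that knows an unordered parameter vector is the compound decision problem of Robbins [9, 10]. For non-adaptive data, Han and Niles-Weed [11] compare that oracle with the one for an i.i.d. prior. Empirical Bayes sequential tests have been studied asymptotically for truncated problems with linear loss [12] and for an unknown class proportion [13]. Adusumilli et al. [14] treat empirical Bayes estimation from adaptively collected data. Benchmarks that hide the order of the arms are also used in best-arm identification [15].

**Our Results and Contributions.** Let $\mathcal I(\Delta)$ be the class of instances whose gaps form the multiset $\Delta$, and define
$$\mathrm{OPT}(\Delta,T)=\inf_{\mathbb A}\ \sup_{I\in\mathcal I(\Delta)}\mathcal R^{\mathbb A}(I;T).\tag{1}$$
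The infimum is over all adaptive algorithms, including those tailored to $\Delta$ and $T$. This is the benchmark of [1], except that the oracle is not told which arm has which gap. It is the smallest guarantee in terms of the multiset of gaps that any algorithm can have.

We introduce the *Descending-Price Algorithm* (DPA), which attains (1) with leading constant one in both regret and budget (Theorem 1). In the setting of the lower bound in [1], namely $\theta=1/2$ and gaps at most $1/4$, the guarantee is
$$\mathcal R^{\rm DPA}(I;T)\le \mathrm{OPT}(\Delta,T)+\tilde O\big(\mathrm{OPT}(\Delta,T)^{2/3}+1\big).$$
We also show that every algorithm exceeds (1) by $\Omega(K^{2/3})$ on some instance with $T=O(K)$ (Theorem 10).

The upper bound has two main ingredients. The first is a way to estimate the costs of all relevant sequential tests at once, to small *relative* error, without observing a true label. It builds on multilevel Monte Carlo [16]; see [17, 18] for other adaptive estimators of population functionals. The second is a decoupling inequality. It shows that an adaptive oracle gains little from knowing that the arms are drawn from $\Delta$ without replacement.

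Unlike LSA, DPA needs to know $T$. Our bounds also carry an additive polylogarithmic term, so they do not improve on [1, 3] when the optimal regret is below that level.

**Organization.** Section 2 fixes notation, Section 3 describes DPA, and Section 4 states the upper bound and its main lemmas. Their proofs are in Appendices A–C. The lower bound is in Appendix D.

## 2 Problem Formulation and Notation

Fix $\theta\in(0,1)$ and integers $T\ge K\ge2$. Arm $i$ gives i.i.d. rewards from an arbitrary distribution on $[0,1]$, with mean $\theta_i$ and gap $\Delta_i=|\theta_i-\theta|>0$. An algorithm $\mathbb A$ makes at most $T$ adaptive pulls and then labels every arm as above or below $\theta$. Its expected number of wrong labels on instance $I$ is $\mathcal R^{\mathbb A}(I;T)$.

Replacing each reward $X$ by a Bernoulli$(X)$ draw turns any arm into a Bernoulli arm with the same mean. DPA does this, and the oracle in (1) can do it too. We may therefore assume that all arms are Bernoulli.

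We write $\Pr_\mu$ for the law of one arm with mean $\mu$, and $S_n$ for the sum of its first $n$ rewards. For a distribution $P$ on $[0,1]\setminus\{\theta\}$, we write $Pg=\int g\,dP$. The empirical distribution of $\theta_1,\dots,\theta_K$ is $P^*$. Set
$$\gamma=\min\{\theta,1-\theta\},\qquad L=\lceil20\ln T\rceil,\qquad \delta=e^{-L},\qquad n_0=\lceil64L/\gamma^2\rceil.$$

Constants may depend on $\theta$, and on the margin $\kappa$ where one is assumed. The notation $\tilde O$ also hides a fixed power of $\ln T$. A quantity is *negligible* if it is $O(T^{-3})$. We assume that $T$ exceeds a suitable constant, since otherwise our upper bounds are trivial.

## 3 Our Algorithm

Consider first an idealized learner that knows $\Delta$ and pays a price $c$ for each pull instead of having a budget. A *rule* $\pi$ is a randomized procedure for one arm: it makes a bounded number $\tau$ of pulls and outputs a label. On an arm with mean $\mu$, let $e_\pi(\mu)$ be its error probability and $t_\pi(\mu)=\mathbb E_\mu\tau$. Its cost is $f_{\pi,c}=e_\pi+c\,t_\pi$.

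Let $\mathcal P$ be the set of priors $\frac1K\sum_iQ_i$, where $Q_i$ is a distribution on $\{\theta-\Delta_i,\theta+\Delta_i\}\cap[0,1]$. Define
$$V_P(c)=\inf_\pi Pf_{\pi,c},\qquad \Lambda(c)=K\max_{P\in\mathcal P}V_P(c).\tag{2}$$
The function $\Lambda$ is nondecreasing and at most $K/2$. The idealized learner would apply a minimax rule to every arm and lower $c$ until the pulls add up to $T$. It would then make at most about $\Lambda(c)-cT$ errors.

DPA imitates this learner using an estimate of $P^*$. The difficulty is that errors are never observed. For example, at $\theta=1/2$, one pull classifies an arm with a small gap $h$ better than guessing by $h$. If the sign is random, however, any fixed number of its rewards differs in law from fair coin flips by only $O(h^2)$. We therefore pull a few arms much longer than a good rule would.

**Scales.** For $c\in[1/(2T),1]$, let $N=N(c)$ be the power of two with $1\le cN<2$. At scale $N$, define
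$$s(\mu)=\sqrt{(\mu-\theta)^2+1/N},\qquad w(\mu)=\frac1{Ns(\mu)^2},\qquad u(\mu)=L^2\operatorname{arsinh}\!\big(\sqrt N(\mu-\theta)\big).$$
Then $s$ is $1$-Lipschitz, $u'=L^2/s$, and $u([0,1])$ has length $O(L^3)$. Let $\Pi_N$ be the set of rules with $\tau\le\sigma$, where
$$\sigma=\min\{n\ge1:|S_n-n\theta|\ge\sqrt{nL}\}\wedge NL.$$

**Surveying the arms.** The call $\mathrm{Locate}(i,\zeta)$ draws fresh rewards from arm $i$ until their average $\hat\mu_n$ satisfies
$$u(\hat\mu_n+\sqrt{L/n})-u(\hat\mu_n-\sqrt{L/n})\le\zeta,$$
and returns $\hat\mu_n$. In the following procedure, arms are drawn uniformly with replacement.

> **Procedure** $\mathrm{Survey}(N)$
>
> 1. Draw arms and call $\mathrm{Locate}(\cdot,1)$ on each. Stop when the outputs satisfy $\sum w(\hat\mu)\ge8L$, or after $K$ draws. If $M$ draws were made, set $\eta=\frac12(M/K)^{1/3}$ and $\beta=L^3/(\eta^2K)$.
> 2. For $\ell=0,\dots,J=\lceil\log_2(8/\eta)\rceil$, draw $m_\ell=\lceil\eta K4^{-\ell}\rceil$ arms. For each, obtain $\hat\mu=\mathrm{Locate}(\cdot,2^{-\ell})$ and, if $\ell\ge1$, $\hat\mu'=\mathrm{Locate}(\cdot,2^{1-\ell})$.
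> 3. For $a\in\eta\mathbb Z\cap[u(0)-1,u(1)+1]$, take the test function $\varphi_a(\mu)=e^{-|u(\mu)-a|}$. Let $y_{\varphi_a}$ be the sum over $\ell$ of the level-$\ell$ average of $\varphi_a(\hat\mu)-\varphi_a(\hat\mu')$. The second term is omitted at $\ell=0$.
> 4. Draw $m_0$ arms and pull each $2n_0$ times. For $0\le j\le 2n_0$, take the test function $\varphi(\mu)=\Pr_\mu(S_{2n_0}=j)$, and let $y_\varphi$ be the fraction of these arms with $j$ successes.
> 5. Return the set $\mathcal C$ of distributions $P$ on the grid $[0,1]\cap(\theta+T^{-6}(\mathbb Z+\frac12))$ that satisfy, for all these test functions,
> $$|P\varphi-y_\varphi|\le\eta P\varphi+\beta.\tag{3}$$

**Lowering the price.** Let $c_k=K/(K+k)$ and $N_k=N(c_k)$. A plan that uses at most $x$ pulls in expectation is given the reserve
$$b_N(x)=x+2L\sqrt{Nx}+2L^2N.$$
We write $T_{\rm rem}$ for the unspent budget.

> **Algorithm 1** Descending-Price Algorithm (DPA)
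>
> For $k=0,1,\dots,K(T-1)$, until a rule is committed to:
>
> 1. If the scale $N_k$ is new, set $\mathcal C\leftarrow\mathrm{Survey}(N_k)$. If $k\ge1$ and some pull of the survey would make $T_{\rm rem}<b_{N_{k-1}}(x_{k-1})$, abort before that pull and commit to $\pi_{k-1}$.
> 2. Choose $\pi_k\in\arg\min_{\pi\in\Pi_{N_k}}\max_{P\in\mathcal C}Pf_{\pi,c_k}$, and set $x_k=1+K\max_{P\in\mathcal C}Pt_{\pi_k}$.
> 3. If $b_{N_k}(x_k)>T_{\rm rem}$, commit to the mixture $\alpha\pi_k+(1-\alpha)\pi_{k-1}$. Here $\alpha\in[0,1]$ is the largest value with $b_{N_{k-1}}(\alpha x_k+(1-\alpha)x_{k-1})\le T_{\rm rem}$.
>
> If the loop ends, commit to the last rule. Run the committed rule independently on every arm, with fresh rewards. If a step is undefined or the budget runs out, output arbitrary labels.

Line 2 consists of linear programs of size $\mathrm{poly}(T)$. Indeed, $e_\pi$ and $t_\pi$ are linear in the conditional probabilities, given $S_n=j$, of continuing or of stopping with each label at time $n$. These probabilities range over a flow polytope, and the maximum over $\mathcal C$ can be dualized.

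## 4 Regret Upper Bound for DPA

**Theorem 1.** *For every instance $I$ with gap multiset $\Delta$ and every $T\ge K$, the following hold.*

*(a) For all $\varepsilon\in(0,1]$,*
$$\mathcal R^{\rm DPA}(I;T)\le(1+\varepsilon)\,\mathrm{OPT}\Big(\Delta,\frac T{1+\varepsilon}\Big)+\tilde O(\varepsilon^{-2}).$$

*(b) $\mathcal R^{\rm DPA}(I;T)\le\mathrm{OPT}(\Delta,T)+\tilde O(K^{2/3})$.*

*(c) If all gaps are at most $\gamma-\kappa$ for a constant $\kappa>0$, then*
$$\mathcal R^{\rm DPA}(I;T)\le\mathrm{OPT}(\Delta,T)+\tilde O\big(\mathrm{OPT}(\Delta,T)^{2/3}+1\big).$$

**Remark 2.** Let $\theta=1/2$. An algorithm that treats the arms symmetrically, and the two outcomes of each arm symmetrically, has regret at least $\mathrm{OPT}(\Delta,T)$ on every Bernoulli instance with gaps $\Delta$. Theorem 1 thus compares DPA with all such algorithms, instance by instance. With random tie-breaking, they include APT and LSA under any tuning, and the Bayes-optimal policy for any symmetric i.i.d. prior.

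The benchmark can be far below the non-adaptive oracle. Take $K=3^k$ arms with gap $1/4$ and $T=2(k+1)K$. Pulling each arm until one outcome leads by $k$ shows that $\mathrm{OPT}=\tilde O(1)$, so DPA makes $\tilde O(1)$ errors. Every non-adaptive allocation makes $\Omega(K(3/4)^k/\sqrt k)=\Omega(K^{0.73})$ errors for some choice of signs.

The proof of Theorem 1 has two steps. We first bound the regret of DPA from above by about $\Lambda(c)-cT$, and then bound OPT from below by about the same quantity. Put
$$W_N=\sum_{i=1}^Kw(\theta_i),\qquad E_N=(W_N+1)^{2/3}.$$
The quantity $W_N$ is the effective number of arms that remain difficult at scale $N$. The first lemma says that a survey costs only $\tilde O(E_N)$ at the current price.

**Lemma 3.** *Except with negligible probability, a complete run of $\mathrm{Survey}(N)$ has the following properties:*

1. *$\eta^{-2}+\eta(W_N+1)=\tilde O(E_N)$;*
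2. *it makes $\tilde O(NE_N)$ pulls;*
3. *$P^*$ satisfies (3) with the right-hand side halved.*

The cost $f_{\pi,c}$ may jump at $\mu=\theta$, so (3) does not determine its integral. We use a continuous majorant instead. Let
$$\chi_\pm(\mu)=\Pr\nolimits_\mu\big(\pm(S_{n_0}/n_0-\theta)\ge\gamma/2\big).$$
Put $\chi=1-\chi_+-\chi_-$ on the *bulk* $\{|\mu-\theta|\le3\gamma/4\}$, and $\chi=0$ elsewhere. Define
$$F_{\pi,c}(\mu)=(1-\chi(\mu))f_{\pi,c}(\mu)+\chi(\mu)\max\{f_{\pi,c}(\mu),f_{\pi,c}(2\theta-\mu)\}.\tag{4}$$

**Lemma 4 (Transfer).** *Suppose that $P$ and $Q$ both satisfy (3) at scale $N=N(c)$. For every $\pi\in\Pi_N$ and $g\in\{c\,t_\pi,F_{\pi,c}\}$,*
$$|Pg-Qg|\le O(\eta)\,Qg+\tilde O(\beta).$$

These two lemmas give the first step.

**Lemma 5.** *For some $c\in[1/T,1]$,*
$$\mathcal R^{\rm DPA}(I;T)\le\Lambda(c)-cT+\tilde O(\Lambda(c)^{2/3}+1).$$

For i.i.d. arms, the second step would follow from weak duality. Our oracle is stronger, since what it learns about some arms tells it about the others. We bound this advantage by representing the stopped reward sequences through a small number of latent types.

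**Lemma 6 (Decoupling).** *For all $c\in[1/(2T),1]$ and $T'\ge0$,*
$$\mathrm{OPT}(\Delta,T')\ge\Lambda(c)-cT'-\tilde O(\Lambda(c)^{2/3}+1).$$

Lemmas 5 and 6 also identify the benchmark itself:
$$\mathrm{OPT}(\Delta,T)=\max_{1/T\le c\le1}\big(\Lambda(c)-cT\big)\pm\tilde O(K^{2/3}).$$

Part (c) needs one more fact: errors account for a non-negligible share of the optimal cost.

**Lemma 7.** *If all gaps are at most $\gamma-\kappa$, then for $c\in[1/T,1]$,*
$$\Lambda(c/2)\ge\big(\tfrac12+\Omega(L^{-3})\big)\Lambda(c)-1.$$

Lemma 7 is proved in Appendix B. Theorem 1 and the other lemmas are proved in Appendix C.

## 5 Conclusion

A single algorithm attains, to first order, the aggregate regret of the best adaptive algorithm for each multiset of gaps. In the worst case, not knowing this multiset costs $K^{2/3}$ additional errors, up to logarithmic factors. We have not optimized those factors or tested DPA empirically. We leave open whether an anytime algorithm can achieve the same guarantee.

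# Appendix

## A Probability Tools

We use the following standard facts [19, 20].

- **Hoeffding's maximal inequality.** $\Pr_\mu(\max_{n\le m}\pm(S_n-n\mu)\ge x)\le e^{-2x^2/m}$ for either sign.
- **Bernstein's inequality.** Consider independent centered variables bounded by $M$, with total variance $v$. With probability at least $1-2\delta$, their sum is at most $\sqrt{2vL}+2ML/3$ in absolute value. In particular, a sum of independent $[0,1]$-valued variables with mean $m$ is within $m/2+2L$ of $m$ with this probability.
- **Change of measure.** $\mathrm{TV}(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)/2}$ and $\mathbb E_PZ\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^Z$.
- **Method of types.** Let $q$ be a distribution on $D$ symbols. The probability that $K$ i.i.d. draws have counts $(n_y)$ is at least $(K+1)^{-D}\exp\big(-\sum_y(n_y-Kq_y)^2/(Kq_y)\big)$. This form uses $\mathrm{KL}\le\chi^2$.

Let $n(\mu)=\min\{NL,\lceil4L/(\mu-\theta)^2\rceil\}$. With probability at least $1-2\delta^2$, we have $|S_n-n\mu|\le\sqrt{n(\mu)L}$ for all $n\le n(\mu)$. On this event,
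$$\sigma\le n(\mu)\le\frac{6L}{s(\mu)^2},\qquad |S_\sigma-\sigma\mu|\le\frac{3L}{s(\mu)}.\tag{5}$$
If $N(\mu-\theta)^2\ge4$, the boundary $|S_n-n\theta|\ge\sqrt{nL}$ is also reached on this event. The probability of reaching it on the wrong side by time $NL$ is at most $NL\delta^2$, which is negligible.

Every rule in $\Pi_{N(c)}$ has realized cost at most $cNL+1\le3L$.

## B Properties of $\Lambda$

Here $c\in[1/(2T),1]$ and $N=N(c)$. For a prior $P$, let
$$V_P^\circ(c)=\min_{\pi\in\Pi_N}\mathbb E\big[c\tau+\mathbf 1\{\text{wrong label},\ \tau<\sigma\}\big].$$

**Lemma 8.** *$V_P^\circ(c)\le V_P(c)\le\min_{\pi\in\Pi_N}Pf_{\pi,c}\le V_P^\circ(c)+O(T^{-3})$.*

*Proof.* Cutting a rule off at $\sigma$ gives the first inequality. The second is immediate.

For the third, take a rule that attains $V_P^\circ$ by backward induction. Stopping costs at most $1/2$ at any history, so the conditional expected number of further pulls is at most $1/(2c)\le N/2$. Applying Markov's inequality every $N$ steps gives $\Pr(\tau=NL)\le2^{-L}$. When $\tau=\sigma<NL$, label the arm by the side on which the boundary was reached. Both cases add a negligible error probability. ∎

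**Lemma 9.** *$\Lambda(c)=O(LW_N+1)$ and $W_N=O(\Lambda(c)+cK)$.*

*Proof.* Pull until $\sigma$ and label by the sign of $S_\sigma-\sigma\theta$. By (5), the sampling cost is at most $12Lw(\mu)$ plus a negligible term. The error probability is negligible if $N(\mu-\theta)^2\ge4$, and is at most $1\le5w(\mu)$ otherwise. This proves the first bound.

For the second, note that $w(\theta_i)\le\min\{1,c/\Delta_i^2\}$. Arms with $\Delta_i>\gamma/2$ therefore contribute $O(cK)$. Give every other arm a uniformly random sign. For any rule, Pinsker's inequality and the chain rule give
$$e_\pi(\theta+\Delta_i)+e_\pi(\theta-\Delta_i)\ge1-O\big(\Delta_i\sqrt{t_\pi(\theta+\Delta_i)}\big).$$
Hence the average cost on this arm is $\Omega(\min\{1,c/\Delta_i^2\})$. ∎

*Proof of Lemma 7.* Fix $P\in\mathcal P$, which is supported on $[\kappa,1-\kappa]$. Let $\pi\in\Pi_N$ be a deterministic rule that minimizes $Pf_{\pi,c}$ by backward induction. For a history $x$, let $p(x)$ be the posterior probability of the less likely side of $\theta$.

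Call a history of length $n<\sigma$ *regular* if its posterior gives mass at most $\delta$ to $\{n(\mu-\theta)^2>4L\}$. Hoeffding's inequality gives $\Pr(\sigma>n,\ n(\mu-\theta)^2>4L)\le\delta^2$. By Markov's inequality, an irregular history occurs with probability at most $NL\delta$.

We claim that if $\pi$ continues at a regular history $x$ of length $n$, then
$$p(x)=\Omega\big(c(n+1)/L^3\big).\tag{6}$$
Since $c(n+1)\le2L$, we may assume that $p=p(x)\le1/4$. Condition on $x$. Let $B$ be the event that the mean lies on the less likely side, and $A$ the event that $\pi$ eventually outputs that side. Let $\rho\ge1$ be the number of further pulls. Optimality gives
$$c\,\mathbb E\rho\le\Pr(A\cap B)-\Pr(A\cap B^c).\tag{7}$$
In particular $p\ge c$, which proves (6) for $n<L^3$.

Otherwise put $k=\lfloor n/L^3\rfloor$, and consider means with $n(\mu-\theta)^2\le4L$. Under each of them, the next $k$ rewards sum to within $2\sqrt{kL}$ of $k\theta$ with probability at least $1-2\delta^2$. On such sequences, the log-likelihood ratio of any two of these means is $O(\sqrt{kL}\sqrt{L/n})\le\ln2$. Hence every event $A'$ determined by the next $k$ rewards satisfies
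$$\Pr(A'\cap B)\le3p\Pr(A'\cap B^c)+2\delta.$$
Apply this to $A\cap\{\rho\le k\}$ and to $\{\rho>k\}$. Since $3p\le1$, inequality (7) yields $c\,\mathbb E\rho\le3p\,\mathbb E\rho/k+4\delta$. Thus $p\ge ck/4$, which proves (6).

One pull multiplies the posterior probability of either side by at least $\kappa$. Applying (6) just before the last pull therefore gives
$$Pe_\pi\ge\Omega(L^{-3})\,c\,Pt_\pi-O(T^{-3}).$$
By Lemma 8,
$$V_P(2c)\le2Pf_{\pi,c}-Pe_\pi\le(2-\Omega(L^{-3}))V_P(c)+O(T^{-3}).$$
Maximize over $P$ and replace $c$ by $c/2$. ∎

## C Missing Proofs in Section 4

### C.1 Proof of Theorem 1

Take $c$ from Lemma 5, and write $\Lambda=\Lambda(c)$ and $E=\Lambda^{2/3}+1$.

Lemma 6 with $T'=T/(1+\varepsilon)$ gives
$$\mathcal R^{\rm DPA}-(1+\varepsilon)\,\mathrm{OPT}(\Delta,T')\le\tilde O(E)-\varepsilon\Lambda.$$
Since $A\Lambda^{2/3}-\varepsilon\Lambda\le A^3/\varepsilon^2$ for all $A>0$, part (a) follows.

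Lemma 6 with $T'=T$ gives
$$\mathcal R^{\rm DPA}\le\mathrm{OPT}(\Delta,T)+\tilde O(E).\tag{8}$$
This proves (b), because $\Lambda\le K$.

For (c), regret is nonnegative, so Lemma 5 implies $\Lambda-cT\ge-\tilde O(E)$. Lemma 6 at price $c/2$, followed by Lemma 7, gives
$$\mathrm{OPT}(\Delta,T)\ge\tfrac12(\Lambda-cT)+\Omega(\Lambda/L^3)-\tilde O(E)\ge\Omega(\Lambda/L^3)-\tilde O(E).$$
Therefore $\Lambda=\tilde O(\mathrm{OPT}(\Delta,T)+1)$, and (8) proves (c). ∎

### C.2 Proof of Lemma 3

A call $\mathrm{Locate}(i,\zeta)$ always ends within $\lceil4L^5N/\zeta^2\rceil$ pulls. Say that it *succeeds* if $|\hat\mu_n-\theta_i|\le\sqrt{L/n}$ throughout. Each call fails with probability at most $\delta$, so all calls succeed except with negligible probability.

A successful call has $|u(\hat\mu)-u(\theta_i)|\le\zeta$. It ends within $\lceil16L^5/(\zeta s(\theta_i))^2\rceil=\tilde O(Nw(\theta_i)/\zeta^2)$ pulls, because by then $s\ge s(\theta_i)/2$ on the whole confidence interval. For the analysis of the outputs, replace the output of each failed call by the true mean. Distinct draws remain independent.

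*Property 1.* In step 1, each $w(\hat\mu)$ is within a factor $2$ of the true weight. By Bernstein's inequality, for all $m\le K$, the true weights of the first $m$ draws sum to within $mW_N/(2K)+2L$ of $mW_N/K$.

If the level $8L$ is reached, this gives $K/M\le W_N$. Otherwise $K/M=1$. In both cases the true weights sum to at most $2(8L+1)$, so $MW_N/K=O(L)$. Hence $(W_N+1)/O(L)\le K/M\le W_N+1$, which proves Property 1. We now condition on step 1.

*Property 2.* Step 1 makes $\tilde O(N)$ pulls. The true weights drawn at level $\ell$ sum to $O(m_\ell W_N/K+L)$. Step 2 therefore makes
$$\tilde O\Big(N\sum_{\ell\le J}4^\ell(m_\ell W_N/K+L)\Big)=\tilde O\big(N(\eta W_N+\eta^{-2})\big)$$
pulls. Step 4 makes $\tilde O(\eta K+1)$ pulls, and $K\le2NW_N$. Now apply Property 1.

*Property 3.* An output of accuracy $\zeta\le1$ satisfies $|\varphi_a(\hat\mu)-\varphi_a(\theta_i)|\le2\zeta\varphi_a(\theta_i)$. The expectations of the levels telescope, so
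$$|\mathbb Ey_{\varphi_a}-P^*\varphi_a|\le2^{1-J}P^*\varphi_a\le\tfrac\eta4P^*\varphi_a.$$
A level-$\ell$ term is at most $6\cdot2^{-\ell}\varphi_a(\theta_i)$ in absolute value. Thus $y_{\varphi_a}$ is a sum of independent terms of size $O(1/(\eta^2K))$, with total variance at most $36(J+1)P^*\varphi_a/(\eta K)$. Bernstein's inequality and AM–GM give
$$|y_{\varphi_a}-\mathbb Ey_{\varphi_a}|\le\tfrac\eta4P^*\varphi_a+O\big(L^2/(\eta^2K)\big).$$
The estimates in step 4 are unbiased averages of $m_0$ indicators and obey the same bound. A union bound over the $O(L^3/\eta)$ test functions completes the proof. ∎

### C.3 Proof of Lemma 4

Call a nonnegative function $g$ *transferable* if $|Pg-Qg|\le O(\eta)Qg+\tilde O(\beta)$. This property survives sums of a bounded number of terms. It also survives uniformly negligible perturbations, since $\beta\ge1/T$.

Because $\eta\le1/2$, every test function satisfies
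$$|P\varphi-Q\varphi|\le4\eta Q\varphi+4\beta.\tag{9}$$
Up to constants, (9) holds for $\varphi_a$ with any real $a$. Indeed, moving $a$ by at most $\eta$ changes $\varphi_a$ by a factor of at most $e^{\eta}$. For $a\notin u([0,1])$, the function $\varphi_a$ is a constant at most $1$ times $\varphi_{u(0)}$ or $\varphi_{u(1)}$.

We treat the two terms of (4) separately. The proof for $c\,t_\pi=(1-\chi)c\,t_\pi+\chi c\,t_\pi$ is the same, without the maximum. Let $f^+$ and $f^-$ be the cost functions of $\pi$ when the correct label is declared to be "above" and "below", respectively. Both are polynomials in $\mu$.

*Away from the threshold.* By Hoeffding's inequality, $1-\chi$ is within $\delta$ of $\chi_++\chi_-$, and $\chi_+\le\delta$ for $\mu\le\theta+\gamma/4$. For larger $\mu$, (5) gives $\sigma\le n_0$ except with negligible probability. So, up to a negligible error,
$$\chi_+f_{\pi,c}=\chi_+\cdot\mathbb E_\mu\big[(c\tau+\mathbf 1\{\text{output is “below”}\})\,\mathbf 1\{\tau\le n_0\}\big].$$
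This product is the expectation of a $[0,3L]$-valued function of $2n_0$ rewards. It is therefore a combination of the $2n_0+1$ test functions of step 4, with coefficients in $[0,3L]$. By (9), it is transferable. The same holds for $\chi_-f_{\pi,c}$.

*Smoothness in the bulk.* Let $y(\mu)=\mathbb E_\mu Y$, where $Y\in[0,3L]$ is a function of the rewards up to time $\sigma$. With the score $\xi=(S_\sigma-\sigma\mu)/(\mu(1-\mu))$,
$$y'=\mathbb E_\mu[Y\xi],\qquad y''=\mathbb E_\mu[Y(\xi^2+\partial_\mu\xi)].$$
In the bulk, (5) gives $|\xi|=O(L/s)$ and $\xi^2+|\partial_\mu\xi|=O(L^2/s^2)$. The complement of (5) contributes $O(N^2L^3\delta^2)\le\delta$. Hence
$$|y'|=O(L/s)(y+\delta),\qquad |y''|=O(L^2/s^2)(y+\delta).$$
Now $d\mu/du=s/L^2$ and $|d^2\mu/du^2|\le s/L^4$. So the first two derivatives of $y$ with respect to $u$ are at most $(y+\delta)/4$ in absolute value. This applies to $f^+$, $f^-$ and $c\,t_\pi$. It also applies to $\chi$, which is an expectation over $n_0=O(L)$ rewards. Reflection about $\theta$ preserves these bounds, since it sends $u$ to $-u$.

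*Representation by the test functions.* On the bulk, define
$$G(u(\mu))=(\chi(\mu)+\delta)\Big(\max\{f^+(\theta+|\mu-\theta|),\,f^-(\theta-|\mu-\theta|)\}+\delta\Big).$$
Beyond each endpoint $v_0$ of its domain, extend it by $G(v)=G(v_0)e^{-|v-v_0|/2}$. Since $\chi\le\delta$ at the endpoints, $G\circ u$ differs negligibly from the second term of (4).

The function $\ln G$ is $\frac12$-Lipschitz, and $\int G=\tilde O(1)$. Away from $0$ and the two endpoints, $G''\ge-G$ as measures, because a maximum creates only convex kinks. At those three points, $G'$ jumps by at most $G$. Together with $|G'|\le G/2$, this gives $|G''|([a,a+1])=O(G(a))$ for every $a$.

Let $\nu=\frac12(G\,da-G'')$. Since $\frac12e^{-|v|}$ is the Green's function of $1-d^2/dv^2$,
$$G(v)=\int e^{-|v-a|}\,\nu(da).$$
The bounds above, and $G(a)\le e^{|v-a|/2}G(v)$, give
$$\int e^{-|v-a|}\,|\nu|(da)=O(G(v)),\qquad |\nu|(\mathbb R)=\tilde O(1).$$
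Integrating (9) for $\varphi_a$ against $|\nu|$ shows that $G\circ u$ is transferable. ∎

### C.4 Proof of Lemma 5

Draw the randomness of all $O(\ln T)$ surveys in advance, and suppose that each satisfies Lemma 3. The complementary event contributes $O(1)$ to the regret.

Round each true mean to the nearest grid point on its side of $\theta$. This changes the test functions, $f_{\pi,c}$ and $t_\pi$ by negligible amounts. By Property 3, the rounded distribution belongs to every $\mathcal C$.

*Every plan is nearly optimal.* Fix $k$, and write $c=c_k$ and $N=N_k$. Let $\mathcal P'\subseteq\mathcal P$ consist of the priors obtained by reflecting each $\theta_i$ about $\theta$ with probability at most $\chi(\theta_i)$. Then $P^*F_{\pi,c}=\max_{P\in\mathcal P'}Pf_{\pi,c}$. The class $\Pi_N$ consists of mixtures of finitely many deterministic rules. By the minimax theorem and Lemma 8, some $\pi^*\in\Pi_N$ therefore has $KP^*F_{\pi^*,c}\le\Lambda(c)+1$.

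The definition of $\pi_k$, the inequality $f\le F$, and Lemma 4 give
$$P^*f_{\pi_k,c}\le\max_{P\in\mathcal C}PF_{\pi^*,c}+O(T^{-3})\le(1+O(\eta))P^*F_{\pi^*,c}+\tilde O(\beta).$$
By Lemmas 3 and 9, both $\eta\Lambda(c)$ and $K\beta$ are $\tilde O(E_N)$. This gives the first bound below. Applying Lemma 4 to $c\,t_{\pi_k}$ then gives the second:
$$KP^*f_{\pi_k,c}\le\Lambda(c)+\tilde O(E_N),\qquad 0\le c\,(x_k-KP^*t_{\pi_k})\le\tilde O(E_N).\tag{10}$$

*The first plan is affordable.* Guessing has cost $1/2$, so at $c_0=1$ we have $x_0\le1+K/2$. The first survey and the reserve $b_1(x_0)$ total $K/2+\tilde O(K^{2/3})\le T$. From then on, DPA always keeps the reserve of its previous plan, so all its steps are defined.

*The committed plan uses the budget.* Suppose that DPA commits in line 1 or 3 of round $k$, and put $c=c_{k-1}$. If instead the loop ends, put $c=1/T$. Let $N=N(c)$, let $\pi$ be the committed rule, and let $x$ be the corresponding value or mixture of the $x_j$.

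The pair $(\pi,x)$ satisfies (10) at price $c$. For a mixture, this uses $c_k\le c\le(1+1/K)c_k$, $\Lambda(c_k)\le\Lambda(c)\le K$ and $E_{2N}\le E_N$. By construction, $b_N(x)\le T_{\rm rem}$, and
$$T_{\rm rem}\le b_{2N}(x)+1\quad\text{or}\quad c=1/T.$$
By (10) and Lemma 9, $cx=\tilde O(W_N+1)$. Since $cN<2$, it follows in both cases that $cT_{\rm rem}\le cx+\tilde O(E_N)$.

The quantity $NW_N$ increases with $N$, and hence so does $NE_N$. All surveys together, including an aborted one, therefore make $\tilde O(NE_N)$ pulls. Thus $cT\le cKP^*t_\pi+\tilde O(E_N)$. Subtracting this from (10) gives
$$KP^*e_\pi\le\Lambda(c)-cT+\tilde O(E_N).$$

In the final run, the stopping times are independent, are at most $2NL$, and have total mean at most $x$. By Bernstein's inequality, their sum exceeds $b_N(x)$ with negligible probability. Taking the worst of the possible prices, we obtain a deterministic $c$ with
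$$\mathcal R^{\rm DPA}\le\Lambda(c)-cT+\tilde O(E_{N(c)}).\tag{11}$$

Finally, the left side of (11) is nonnegative, so $cK\le cT\le\Lambda(c)+\tilde O(E_N)$. Lemma 9 gives $W_N\le O(\Lambda(c))+\tilde O((W_N+1)^{2/3})$. Hence $W_N=\tilde O(\Lambda(c)+1)$, and substituting this in (11) proves the lemma. ∎

### C.5 Proof of Lemma 6

Let $N=N(c)$ and $\varepsilon=\frac12(\Lambda(c)+1)^{-1/3}$. Let $P=\frac1K\sum_jQ_j$ attain the maximum in (2). A *path* is a reward sequence stopped at $\sigma$, and $p_\mu(x)$ denotes the probability of path $x$ under mean $\mu$.

*Step 1: cells.* We partition $[0,1]\setminus\{\theta\}$ into $O(L^2/\varepsilon)$ intervals, called cells, each lying on one side of $\theta$. For a cell $y$, put $p_y(x)=\inf_{\nu\in y}p_\nu(x)$. The partition will satisfy, for every $\mu\in y$,
$$p_y(x)\ge(1-\varepsilon)p_\mu(x)\quad\text{outside a set of }p_\mu\text{-probability at most }n_0\delta.\tag{12}$$

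Take $[0,\delta)$ and $(1-\delta,1]$ as cells. Throughout each, one constant path has probability at least $1-n_0\delta$, so (12) holds.

The remaining interval has length $O(L)$ in the metric $d\nu/(\nu(1-\nu)s(\nu))$. Cut it at $\theta$, and then into pieces of length at most $\varepsilon/(18L)$. For $\mu,\nu$ in one piece, $s(\nu)\le2s(\mu)$ and $|\nu-\mu|\le s(\mu)$. On a path satisfying (5) for $\mu$,
$$|\partial_\nu\ln p_\nu(x)|=\frac{|S_\sigma-\sigma\nu|}{\nu(1-\nu)}\le\frac{18L}{\nu(1-\nu)s(\nu)}.$$
Integrating proves (12).

*Step 2: latent types.* Independently for each index $j$, draw $\mu_j\sim Q_j$ and a reward sequence with mean $\mu_j$. Let $X_j$ be its path and $y$ the cell of $\mu_j$. With probability $p_y(X_j)/p_{\mu_j}(X_j)$, set $Y_j=y$. Otherwise set $Y_j=*$. Assign the indices to the $K$ arm positions by a uniformly random permutation. This defines a prior on $\mathcal I(\Delta)$.

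Given $\mu_j$ and $Y_j=y\ne*$, the law of $X_j$ is proportional to $p_y$, so it does not depend on $\mu_j$. Erase $X_j$ when $Y_j=*$. Let $\mathbb Q$ be the law of $(Y_j,X_j)$ for a uniformly random $j$, and let $q$ be its type marginal.

Put $\omega=(\mu_j,Y_j)_{j\le K}$. Given $\omega$, the vector of pairs $(Y,X)$ listed by position has law $\mathbb P_\omega$, equal to $\mathbb Q^{\otimes K}$ conditioned on the type counts $(n_y)$. So $\mathrm{KL}(\mathbb P_\omega\|\mathbb Q^{\otimes K})$ is minus the logarithm of the probability of those counts.

Each $n_y$ is a sum of independent indicators, with mean $Kq_y$ and variance at most $Kq_y$. There are $D=O(L^2/\varepsilon)$ types. The method of types gives
$$\mathbb E\,\mathrm{KL}(\mathbb P_\omega\|\mathbb Q^{\otimes K})\le D(\ln(K+1)+1)=O(L^3/\varepsilon).\tag{13}$$

*Step 3: a game.* A player is first told which positions have type $*$. It then reads the other paths adaptively, one reward at a time, and learns a position's type when it finishes that path. Finally, it labels all positions.

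A position of type $*$ is charged $Z_i=0$. Any other position is charged $c$ for each reward read, plus $1$ if its path is unfinished and its label is wrong. The type determines the correct label, and $0\le Z_i\le3L$.

Under $\mathbb P_\omega$, a player who knows $\omega$ can simulate any algorithm $\mathbb A$ with budget $T'$. Whenever a type is disclosed, the player matches that position to a uniformly random unused index of the same type. It generates all further rewards of the position from their conditional law. The simulation is exact: given $\omega$ and all the pairs $(Y,X)$, the matching within each type is uniform. The total charge is at most $cT'$ plus the number of errors of $\mathbb A$.

We extend this strategy arbitrarily to histories that are impossible under $\mathbb P_\omega$.

*Step 4: the game under the product law.* For a single position with law $\mathbb Q$, (12) and Lemma 8 show that every strategy has
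$$\mathbb EZ\ge(1-\varepsilon)V_P^\circ(c)-O(T^{-3})\ge(1-\varepsilon)V_P(c)-O(T^{-3}).$$
Let $\lambda=\varepsilon/(3L)$. Then $e^{-\lambda Z}\le1-(1-\varepsilon)\lambda Z$, so
$$\mathbb Ee^{-\lambda Z}\le e^{-\lambda v},\qquad v=(1-2\varepsilon)V_P(c)-O(T^{-3}).$$

Let $U_i$ be the largest conditional expectation of $e^{-\lambda Z_i}$ that a single-position strategy can achieve from the current history of position $i$. Under $\mathbb Q^{\otimes K}$, the positions remain independent given the history. A read changes only one $U_i$, and does not increase it in conditional expectation. Thus $\prod_iU_i$ is a supermartingale. At the end it dominates the conditional expectation of $\prod_ie^{-\lambda Z_i}$. Every strategy therefore satisfies
$$\mathbb E_{\mathbb Q^{\otimes K}}\,e^{-\lambda\sum_iZ_i}\le e^{-\lambda Kv}.$$

By change of measure,
$$\mathbb E_{\mathbb P_\omega}\sum_iZ_i\ge Kv-\mathrm{KL}(\mathbb P_\omega\|\mathbb Q^{\otimes K})/\lambda.$$
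Average over $\omega$ and use (13). Since $\mathbb A$ was arbitrary,
$$\mathrm{OPT}(\Delta,T')+cT'\ge(1-2\varepsilon)\Lambda(c)-O(L^4/\varepsilon^2).$$
The choice of $\varepsilon$ completes the proof. ∎

## D The Lower Bound

**Theorem 10.** *Let $\theta=1/2$. There is a constant $a>0$ such that, for every sufficiently large $K$, some budget $T\in[2K,7K]$ has the following property. For every algorithm $\mathbb A$, there is a Bernoulli instance $I$, with gap multiset $\Delta$ in $(0,0.49]$, on which*
$$\mathcal R^{\mathbb A}(I;T)\ge(1+\varepsilon)\,\mathrm{OPT}\Big(\Delta,\frac T{1+\varepsilon}\Big)+aK^{2/3},\qquad\varepsilon=aK^{-1/3}.$$

OPT is nonincreasing in the budget and is at most $K$. So the exponents in all three parts of Theorem 1 are optimal.

We construct two ways of spending the last part of the budget. Which is better depends on a small gap $h$, and learning $h$ requires pulls that are nearly useless for classification. The same tension produces the exponent $2/3$ in partial monitoring [21].

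*Proof.* Notation in this proof is local. Let $\eta=a_*K^{-1/3}$, where $a_*\le1$ will be a small constant. Hidden constants do not depend on $a_*$ or $a$.

*The priors.* Let $r=1/100$, $g=\sqrt{1/4-r}<0.49$ and $q=1/2-g$. Under $G_h$, the arms are independent and have uniformly random signs. Each gap is $g$ with probability $1/(1+\rho)$, and $h$ otherwise. We use $h\in\{\eta,3\eta\}$, with $G_0$ as a reference law for the rewards.

The *state* $(i,j)$ of an arm, with $i\ge j$, records the counts of its two outcomes. Under $G_0$, a particular sequence in this state has probability $m_{ij}/(1+\rho)$, where
$$m_{ij}=\tfrac12r^j\big((1-q)^{i-j}+q^{i-j}\big)+\rho\,2^{-i-j}.$$
Put $A_j=gr^j+2\eta\rho\,4^{-j}$ and
$$X=m_{32}+m_{33}=\tfrac{r^2}2+r^3+\tfrac{3\rho}{64},\qquad Y=m_{20}+m_{21}+m_{22}=\tfrac{1-r}2+r^2+\tfrac{7\rho}{16}.$$
Choose $\rho$ and $c$ so that
$$A_2=cY,\qquad A_3=cX.\tag{14}$$
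At $\eta=0$, eliminating $c$ gives $X=rY$. This has the simple root $\rho=49/425$, with $c\in(8\cdot10^{-5},10^{-4})$. By the implicit function theorem, (14) has a nearby solution for all small $\eta$.

*The value of a pull.* The priors are symmetric, so a pull leaves an arm's posterior error probability unchanged in expectation unless the arm is at a tie $(j,j)$. There it reduces that probability by the posterior mean gap
$$d_h(j)=\frac{gr^j+\rho h(1/4-h^2)^j}{r^j+\rho(1/4-h^2)^j}.$$
Let $N_{ij}$ count the pulls made in state $(i,j)$. The Bayes regret of $\mathbb A$ under $G_h$ thus satisfies
$$R_h\ge K/2-\sum_jd_h(j)\,\mathbb E_hN_{jj}.$$

The function $d_h$ decreases in $j$, and $d_0(4)<2\cdot10^{-5}$. Hence $d_h(j)\le c/2$ for $j\ge4$ and small $\eta$. For $j\le3$,
$$d_h(j)=A_j/m_{jj}+(h-2\eta)v_j+O(\eta^2),\qquad v_j=\rho\,4^{-j}/m_{jj}.$$

*A potential.* Call $(0,0)$, $(1,0)$, $(1,1)$, $(2,0)$, $(2,1)$, $(2,2)$, $(3,2)$ and $(3,3)$ the *core* states. Define
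$$J_{33}=cm_{32},\qquad J_{22}=c(m_{20}+m_{21}),\qquad J_{21}=cm_{20},$$
$$J_{11}=A_1-cm_{11}+2J_{21},\qquad J_{10}=J_{11}-cm_{10},\qquad J_{00}=A_0-cm_{00}+2J_{10},$$
and $J_{ij}=0$ otherwise. All these numbers are nonnegative, since $c<10^{-4}$ and $A_1>4\cdot10^{-3}$. Give an arm in state $(i,j)$ the potential $J_{ij}/m_{ij}$.

By (14), under $G_0$ a core pull changes the potential in expectation by $c-\mathbf 1\{i=j\}A_j/m_{jj}$. The same holds under $G_h$ up to $O(\eta^2)$, because sequence probabilities are even polynomials in $h$. A non-core pull starts and ends at potential zero. Each arm receives at most seven core pulls.

Let $D_h$ be the expected number of non-core pulls, and let $z=\sum_{j\le3}v_jN_{jj}\in[0,4K]$. Sum the changes in potential, and use that the final potential is nonnegative. This gives
$$\sum_{j\le3}\frac{A_j}{m_{jj}}\,\mathbb E_hN_{jj}\le\frac{KJ_{00}}{m_{00}}+c(T-D_h)+O(\eta^2K).$$
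With $R_*=K/2-KJ_{00}/m_{00}-cT$, we obtain
$$R_h\ge R_*+\tfrac c2D_h-(h-2\eta)\,\mathbb E_hz-O(\eta^2K).\tag{15}$$

*Two rules for the oracle.* Start from the rule that continues exactly at the core states other than $(2,0)$ and $(3,2)$, and labels by majority. Let $\pi^+$ also continue at $(3,2)$. Let $\pi^-$ instead also continue at $(2,0)$ with probability $\alpha=4X/Y=0.04+O(\eta)$.

Under the starting rule, eight sequences reach $(3,2)$ and two reach $(2,0)$. Under $G_0$, both modifications therefore add $8X/(1+\rho)$ expected pulls. Let $t$ be their common expected length, and set $T=\lceil Kt\rceil\in[2K,7K]$. Their expected contributions $z^\pm$ to $z$, per arm and under $G_0$, satisfy
$$z^+-z^-=\frac{\rho(1-\alpha)}{8(1+\rho)}=\Omega(1).$$

Both rules make only core pulls and stop at potential zero. When either is applied to all arms without a budget cap, the computation leading to (15) is an equality up to $O(\eta^2K+1)$.

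Now apply either rule to the arms in random order, and guess the unfinished labels once the budget $T/(1+\varepsilon)$ is exhausted. The expected number of unfinished arms is $O(\sqrt K+\varepsilon K)$. The regret of this procedure depends only on the multiset of gaps, so it bounds OPT from above. Hence
$$\mathbb E_h\Big[(1+\varepsilon)\,\mathrm{OPT}\Big(\Delta,\frac T{1+\varepsilon}\Big)\Big]\le R_*-(h-2\eta)Kz^\pm+O(\sqrt K+\varepsilon K).\tag{16}$$

*Indistinguishability.* Enlarge the transcript of $\mathbb A$ as follows. Just before an arm's first non-core pull, record its sign and whether its gap is $g$. We compare $G_\eta$ with $G_{3\eta}$ by the chain rule.

- A pull before this disclosure is a core pull. Its outcome probabilities are bounded below and differ by $O(\eta^2)$ between the priors. It contributes $O(\eta^4)$ to the divergence.
- The disclosure follows at most seven pulls. Its four probabilities are bounded below and differ by $O(\eta)$. It contributes $O(\eta^2)$.
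- Each later pull contributes $O(\eta^2)$.

The expected number of disclosures and later pulls is $O(D_\eta)$. The divergence is therefore $O(K\eta^4+\eta^2D_\eta)$. By Pinsker's inequality and AM–GM,
$$\eta\,|\mathbb E_{3\eta}z-\mathbb E_\eta z|=O\big(\eta^3K^{3/2}+\eta^2K\sqrt{D_\eta}\big)\le\tfrac c2D_\eta+O(\eta^4K^2+\sqrt K).\tag{17}$$

*Conclusion.* Subtract (16) from (15), using $\pi^+$ for $h=3\eta$ and $\pi^-$ for $h=\eta$. Add the two results and apply (17). The two expected excess regrets sum to at least
$$\eta K(z^+-z^-)-O(\eta^4K^2+\varepsilon K+\sqrt K)=\big(\Omega(a_*)-O(a_*^4)-O(a)\big)K^{2/3}-O(\sqrt K).$$
Choose $a_*$ small, and then $a$ smaller still. For large $K$, the sum is at least $2aK^{2/3}$. One of the two priors thus has expected excess at least $aK^{2/3}$, and so does some instance in its support. ∎
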